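# Bolza Representations for Fully Convex Dynamic Programming without Regularity in Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A family of jointly convex, proper, lower semicontinuous transition costs on $\mathbb R^n$ is assumed to obey the principle of dynamic programming. No Lagrangian, class of arcs or regularity in time is given. If short intervals have no duality gap, then near each time in a dense open set the costs are the optimal values of a fully convex problem of Bolza in dimension at most $n$. Its arcs have bounded variation, with instantaneous transitions at the two ends and at countably many fixed times. Under a primal–dual condition of Slater type, this holds for all times and in full dimension, after a time-dependent affine change of state and cost. If the costs converge on shrinking intervals and the limiting primal and dual constraint sets have interior points, that change can be taken continuous, and the interior transitions give way to state constraints and impulses. If the limit is the identity, a change of time yields a problem over absolutely continuous arcs with a finite, essentially unique Hamiltonian.

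**Key words:** Bolza problems, Convex analysis, Dynamic programming, Hamilton–Jacobi theory, Impulses, Integral representation, State constraints, Value functions

## 1. Introduction

Fully convex optimal control starts from a Lagrangian $L(u,x,v)$ that is convex in $(x,v)$ and may take the value $\infty$. The least cost of moving from state $a$ at time $s$ to state $b$ at time $t$ is then

$$E_{s,t}(a,b)=\inf\Big\{\int_s^t L(u,x(u),\dot x(u))\,du\ \Big|\ x(s)=a,\ x(t)=b\Big\},\tag{1}$$

where $x$ is absolutely continuous. Adding endpoint costs gives the generalized problem of Bolza, with its duality theory [10, 12] and, for $L$ independent of time, its global Hamilton–Jacobi theory [17]. In the latter setting Rockafellar [15] found that optimal values depend on the horizon far more regularly than the nonsmooth data would suggest. For instance, the Moreau envelopes of the value function are continuously differentiable in the horizon.

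We ask how much of this structure is due to the Lagrangian, and how much is already forced by convexity and dynamic programming. We therefore drop (1) and consider any family of functions $E_{s,t}$, $0\le s<t\le T$, with the following properties.

**Basic Assumptions (A).**

(A1) *Each $E_{s,t}$ is convex, proper and lower semicontinuous (lsc) on $\mathbb R^n\times\mathbb R^n$.*

(A2) *$E_{r,t}(a,c)=\inf_b\{E_{r,s}(a,b)+E_{s,t}(b,c)\}$ whenever $r<s<t$.*

Not even measurability in $s$ and $t$ is assumed.

Such a family need not have the form (1). Take $n=1$, and let $E_{s,t}(a,b)$ be $0$ if $b=e^{\omega(t)-\omega(s)}a$ and $\infty$ otherwise, where $\omega$ is continuous with infinite variation. Every arc of finite cost would have to be a multiple of $e^\omega$. Alternatively, let $E_{s,t}(a,b)$ be $(c(t)-c(s))a^2$ if $a=b$ and $\infty$ otherwise, where $c$ is the Cantor function. Cost then accumulates on a Lebesgue null set.

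These examples call for two operations. A *clock* is a finite nonatomic measure $\mu$ on the time interval, with full support. The change of time $t\mapsto\mu([0,t])$ turns it into Lebesgue measure. A *gauge* is a family of affine maps $\Gamma_t(\xi,\gamma)=(\Lambda_t\xi,\gamma+\ell_t(\xi))$ of $\mathbb R^n\times\mathbb R$, with $\Lambda_t$ an affine bijection and $\ell_t$ an affine function, depending arbitrarily on $t$. It transforms $E$ into

$$E^\Gamma_{s,t}(a,b)=E_{s,t}(\Lambda_sa,\Lambda_tb)+\ell_s(a)-\ell_t(b),\tag{2}$$

and it preserves (A). Gauges are multiplied by composing them at each time.

Primal and dual arcs can be defined from $E$ alone. A *trajectory* on a set of times is a pair of functions $(x,\varphi)$ such that

$$E_{s,t}(x(s),x(t))\le\varphi(t)-\varphi(s)\quad\text{for }s<t.\tag{3}$$

A *cotrajectory* is a path of affine functions $w_t(\xi)=y(t)\cdot\xi-\psi(t)$ such that

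$$w_t(b)-w_s(a)\le E_{s,t}(a,b)\quad\text{for }s<t\text{ and all }a,b.\tag{4}$$

We call $y$ its slope. In the case of (1), an arc of the dual problem with its accumulated cost $\psi$ is a cotrajectory. A gauge carries $(x,\varphi)$ to $\Gamma_t^{-1}(x(t),\varphi(t))$ and $w$ to $w_t\circ\Lambda_t-\ell_t$. All the regularity in time that we obtain comes from the following form of weak duality.

**Proposition 1** (monotone pairing). *For any trajectory and any cotrajectory, $\varphi(t)-w_t(x(t))$ is nondecreasing on their common times.*

*Proof.* Combine (3) and (4). □

Below, an interval is a compact subinterval of $[0,T]$ of positive length, and neighborhoods are relative to $[0,T]$. A *frame of rank $r$* on an interval consists of trajectories $(x_j,\varphi_j)$ and cotrajectories $w^i$ with slopes $y_i$, for $0\le i,j\le r$, such that the determinant of

$$M(t)=\big[(y_i(t)-y_0(t))\cdot(x_j(t)-x_0(t))\big]_{i,j=1}^r\tag{5}$$

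is bounded away from zero. For $r=0$ there is no determinant condition. The matrix $M$ is unaffected by gauges.

**Additional Assumptions (A′).**

(A3) *There is $\delta>0$ such that, for $0<t-s\le\delta$ and all $a,b$,*

$$\inf\{\varphi(t)-\varphi(s)\mid x(s)=a,\ x(t)=b\}=E_{s,t}(a,b)=\sup\{w_t(b)-w_s(a)\},\tag{6}$$

*where the extrema are over the trajectories and the cotrajectories on $[s,t]$.*

(A4) *Every time has a neighborhood that carries a frame of rank $n$.*

(A5) *For each $u$, $E_{s,t}$ epi-converges to a function $\Phi_u$ as $s,t\to u$, and the following sets have nonempty interior:*

$$X(u)=\{\xi\mid\Phi_u(\xi,\xi)\le0\},\qquad Y(u)=\{\eta\mid\Phi_u(a,b)\ge\eta\cdot(b-a)\text{ for all }a,b\}.\tag{7}$$

(A6) *For each $u$, $E_{s,t}$ epi-converges as $s,t\to u$ to the identity, that is, to the indicator of the diagonal $a=b$.*

These are alternatives of increasing strength: we show that each implies the one before it. Assumption (A3) excludes a duality gap, and (A4) is a Slater condition on both the primal and the dual side. The problems of [15] satisfy (A6), as do the two examples above.

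Under (A3), Theorem 1 represents $E$ by a problem of Bolza over arcs of bounded variation, locally on a dense open set of times and in a possibly reduced dimension. Under (A4), Theorem 2 does so for all times, after a gauge. Both theorems allow instantaneous transitions at the two ends and at countably many fixed times. Under (A5), Theorem 3 replaces the interior transitions by state constraints and impulses, in the manner of [14, 7, 5]. Under (A6), Theorems 4 and 5 show that a continuous gauge and a clock suffice to reach (1), with a finite and essentially unique Hamiltonian. Thus the two examples display the only obstructions in that case.

We do not describe what happens at the times excluded in Theorem 1. A converse and uniqueness of the Hamiltonian are proved only in the setting of (A6).

The passage from a time-independent $L$ to the semigroup $E$ was studied in [13]. Yakovenko [19] asks when a single Bellman operator can be embedded in a continuous-time semigroup, whereas here the continuous-time family is given. The generator theory in [1] treats time-homogeneous semigroups of convex operators on function spaces.

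Closest in method are the integral representation theorems of [4, 3, 2], from which we borrow the device of computing a supremum of measures through their densities. Those theorems start from a functional on a given space of Sobolev functions, measures or functions of bounded variation. Here no such space is given, and bounded variation has to be produced. Removing rough dynamics by a flow is a familiar device [18]. The point is that an affine one suffices. Two analogies are Potapov's multiplicative integrals [8] and the fact that a process with independent increments becomes a semimartingale when a deterministic function is subtracted [6, Ch. II].

## 2. Main Developments

Assumptions (A1) and (A2) are in force unless stated otherwise. We abbreviate bounded variation by BV. A BV function $x$ has one-sided limits $x(u\pm)$ and a Stieltjes measure $dx$. Given a clock $\mu$, we write the Lebesgue decomposition as $dx=\dot x\,d\mu+d^\perp x$. The support function of a set $Z$ is $\sigma_Z$.

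By *Bolza data* we mean the following:

- a clock $\mu$ and a countable dense set of times $\Theta$;
- a Borel function $L(u,x,v)>-\infty$ that is lsc and convex in $(x,v)$;
- nonempty closed convex sets $Z(u)$ with $\sigma_{Z(u)}(v)$ Borel in $(u,v)$.

Together with transition costs $\Psi_u$, these assign to a BV arc $x$ on $(s,t)$ the cost

$$C_{s,t}(x)=\int_s^tL(u,x,\dot x)\,d\mu+\int_{(s,t)\setminus\Theta}\sigma_{Z(u)}(d^\perp x)+\sum_{u\in\Theta\cap(s,t)}\Psi_u(x(u-),x(u+)).\tag{8}$$

The middle term means $\int\sigma_{Z(u)}(d^\perp x/d\nu)\,d\nu$ for any measure $\nu$ dominating $d^\perp x$. We begin by constructing such data from dual arcs that are already known to be BV.

**Proposition 2** (integral representation). *Let $\mathcal W$ be a set of BV paths of affine functions on $\mathbb R^r$, each defined on a subinterval of an interval $I$. Suppose that $\mathcal W$ is closed under restriction, and that each time has a neighborhood in $I$ on which some member is defined. Then there are Bolza data on $I$ for which (a) and (b) hold with any functions $\Psi_u$ satisfying*

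$$\Psi_u(\xi,\xi')\ge w_{u+}(\xi')-w_{u-}(\xi)\quad\text{for all }w\in\mathcal W\text{ defined on both sides of }u.\tag{9}$$

(a) *$C_{s,t}(x)$ is well defined in $(-\infty,\infty]$. It is at least $w_{t-}(x(t-))-w_{s+}(x(s+))$ for every $w\in\mathcal W$ defined on $[s,t]$.*

(b) *Let $(x,\varphi)$ be BV on $(s,t)$. Suppose that $d(\varphi-w(x))\ge0$ on the interior of the common interval for every $w\in\mathcal W$, and that $\Psi_u(x(u-),x(u+))\le\varphi(u+)-\varphi(u-)$ for $u\in\Theta\cap(s,t)$. Then $L(u,x,\dot x)\le\dot\varphi$ $\mu$-a.e., and $C_{s,t}(x)\le\varphi(t-)-\varphi(s+)$.*

*Proof.* Fix a countable dense set $D\subset I$ containing the endpoints. For each $s<t$ in $D$, select countably many members on $[s,t]$ whose end values $(w_{s+},w_{t-})$ are dense among those of all members on $[s,t]$. For each ball with rational center and radius, also select a member on $[s,t]$ whose slope stays in that ball, if one exists. List the selected members as $w^k$, with coefficients $(y^k,\psi^k)$ and intervals $I_k$. The interiors of finitely many $I_k$ cover the interior of $I$.

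Let $\Theta$ consist of $D$ and all discontinuities of the $w^k$. Let $\mu$ be Lebesgue measure plus a weighted sum of the variations of the nonatomic parts of $dy^k$ and $d\psi^k$, with positive weights that keep it finite. Let $\dot y^k,\dot\psi^k$ be Borel densities of these nonatomic parts. With $k$ ranging over the indices for which $u\in\operatorname{int}I_k$, put

$$L(u,x,v)=\sup_k\{y^k(u)\cdot v+\dot y^k(u)\cdot x-\dot\psi^k(u)\},\qquad Z(u)=\operatorname{cl\,co}\{y^k(u)\}_k.\tag{10}$$

For a BV arc $x$, the product rule gives

$$d(w^k(x))=(y^k\cdot\dot x+\dot y^k\cdot x-\dot\psi^k)\,d\mu+y^k\cdot d^\perp x\quad\text{off }\Theta.\tag{11}$$

The atom of $d(w^k(x))$ at $u\in\Theta$ is $w^k_{u+}(x(u+))-w^k_{u-}(x(u-))$. Hence on $\operatorname{int}I_k$ each term of (8) dominates the corresponding part of the finite measure $d(w^k(x))$. This makes $C_{s,t}(x)$ well defined. If $I_k=[s',t']\subset(s,t)$, it also gives

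$$w^k_{t'-}(x(t'-))-w^k_{s'+}(x(s'+))\le C_{s',t'}(x).$$

By density of the end values, the same inequality holds for every $w\in\mathcal W$ defined on $[s',t']$. Letting $s'\downarrow s$ and $t'\uparrow t$ in $D$ proves (a).

In (b), the measure $d\varphi$ dominates (11) for every $k$. Comparing absolutely continuous parts and taking the countable supremum, we get $\dot\varphi\ge L(u,x,\dot x)$. Comparing singular parts in the same way, we get $d^\perp\varphi\ge\sigma_{Z(u)}(d^\perp x)$ off $\Theta$. Adding the atoms on $\Theta$ yields $C_{s,t}(x)\le d\varphi((s,t))$. □

Under (A3), every interval of length at most $\delta$ carries a trajectory and a cotrajectory. Define its *rank* as the largest rank of a frame on it, which is at most $n$. Call the interval *stable* if all its subintervals have the same rank as it does.

**Theorem 1** (families without a duality gap). *Assume (A3). The interiors of the stable intervals form a dense open set of times. On a stable interval $I$ of rank $r$ there are Bolza data in dimension $r$, and convex functions $\Psi_u^+$ on $\mathbb R^n\times\mathbb R^r$, $\Psi^-_u$ on $\mathbb R^r\times\mathbb R^n$ and $\Psi_u$ on $\mathbb R^r\times\mathbb R^r$, such that*

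$$E_{s,t}(a,b)=\inf_x\big\{\Psi^+_s(a,x(s+))+C_{s,t}(x)+\Psi^-_t(x(t-),b)\big\}\tag{12}$$

*for all $s<t$ in $I$ and all $a,b$. The infimum is over the BV arcs $x:(s,t)\to\mathbb R^r$. Moreover, there are affine maps $\mathbb R^n\to\mathbb R^r$, one for each time, that carry every trajectory from $a$ to $b$ to such an arc with total cost at most $\varphi(t)-\varphi(s)$.*

*Proof.* The rank cannot decrease on passing to a subinterval. A subinterval of maximal rank is therefore stable, which gives the first assertion.

Fix a frame of rank $r$ on $I$. Let $e_0=0$, and let $e_1,\dots,e_r$ be the standard basis of $\mathbb R^r$. To a cotrajectory $w$ on a subinterval of $I$, associate the affine functions $\hat w_t$ on $\mathbb R^r$ with

$$\hat w_t(e_j)=w_t(x_j(t))-\varphi_j(t),\qquad j=0,\dots,r.$$

By Proposition 1, $\hat w$ is BV. The slopes of $\hat w^i-\hat w^0$ are the rows of $M$, so $M$ and $M^{-1}$ are BV. To a trajectory $(x,\varphi)$, associate the unique $(\hat x,\hat\varphi)$ with

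$$\hat\varphi-\hat w^i(\hat x)=\varphi-w^i(x),\qquad i=0,\dots,r.\tag{13}$$

The right sides are monotone, so $(\hat x,\hat\varphi)$ is BV. Also, $\hat x(t)$ is an affine function of $x(t)$.

For any trajectory and cotrajectory, consider the BV function

$$\Delta=[\varphi-w(x)]-[\hat\varphi-\hat w(\hat x)].$$

We claim that all its one-sided limits vanish. Put $\bar x=x_0+\sum_j\hat x_j(x_j-x_0)$, where $\hat x_j$ are the coordinates of $\hat x$, and define $\bar\varphi$ likewise. Then $\hat w(\hat x)=w(\bar x)-\bar\varphi$, so

$$\Delta=\varphi-\hat\varphi-\bar\varphi-y\cdot(x-\bar x).$$

By (13) this is zero for $w=w^i$. Consequently $(y_i-y_0)\cdot(x-\bar x)=0$ for all $i$, and $\Delta=-(y-y_0)\cdot(x-\bar x)$.

Now adjoin $(x,\varphi)$ and $w$ to the frame. A column operation shows that the enlarged matrix (5) has determinant $-\Delta\det M$. A nonzero one-sided limit of $\Delta$ would thus give a frame of rank $r+1$ on a subinterval, contrary to stability. The claim follows.

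Apply Proposition 2 to the set of all $\hat w$, and define

$$\begin{aligned}\Psi^+_u(a,\xi)&=\sup_w\{\hat w_{u+}(\xi)-w_u(a)\},\qquad \Psi^-_u(\xi,b)=\sup_w\{w_u(b)-\hat w_{u-}(\xi)\},\\ \Psi_u(\xi,\xi')&=\inf_b\{\Psi_u^-(\xi,b)+\Psi_u^+(b,\xi')\}.\end{aligned}\tag{14}$$

The suprema are over the cotrajectories on subintervals starting at $u$ and ending at $u$, respectively. These functions are convex, and (9) holds. By Proposition 2(a), the total cost of any arc in (12) is at least $w_t(b)-w_s(a)$ for every cotrajectory on $[s,t]$. By (6), it is at least $E_{s,t}(a,b)$.

Conversely, take a trajectory from $a$ to $b$. Proposition 1 and the claim give $d(\hat\varphi-\hat w(\hat x))\ge0$ for every $w$, as well as

$$\Psi_u^+(x(u),\hat x(u+))\le\hat\varphi(u+)-\varphi(u),\qquad\Psi^-_u(\hat x(u-),x(u))\le\varphi(u)-\hat\varphi(u-).$$

Hence Proposition 2(b) applies to $(\hat x,\hat\varphi)$. Adding the two end terms, we find that $\hat x$ has total cost at most $\varphi(t)-\varphi(s)$. The other half of (6) completes the proof. □

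To verify (A3) we must construct trajectories and cotrajectories. This is done first on finite sets of times.

**Proposition 3** (finite sets of times). *Fix $s<t$, and let $F$ range over the finite subsets of $[s,t]$ containing $s$ and $t$.*

(a) *If $E_{s,t}(a,b)<\gamma$, each $F$ carries a trajectory from $a$ to $b$ with $\varphi(s)=0$ and $\varphi(t)<\gamma$.*

(b) *Suppose that, whenever $s\le s'<u<t'\le t$, there is a nonempty open set of points $b$ for which neither $E_{s',u}(\cdot,b)$ nor $E_{u,t'}(b,\cdot)$ is identically $\infty$. Then every cotrajectory on $\{s,t\}$ extends to each $F$.*

(c) *Let $Q_u\subset\mathbb R^{n+1}$ be compact for $u\in[s,t]$. If each $F$ carries a trajectory whose value at $u$ lies in $Q_u$ for all $u\in F$, then so does $[s,t]$. The same holds for cotrajectories.*

*Proof.* By (A2), it is enough to check (3) and (4) for consecutive times. Part (a) follows from (A2) by induction.

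For (b), we insert one time $u$ between consecutive times $s'$ and $t'$. Put

$$f(b)=\inf_a\{w_{s'}(a)+E_{s',u}(a,b)\},\qquad h(b)=\sup_c\{w_{t'}(c)-E_{u,t'}(b,c)\}.$$

Here $f$ is convex, $h$ is concave, and $h\le f$. Both are finite on the given open set. Fenchel's duality theorem [9, Theorem 31.1] provides an affine function $w_u$ with $h\le w_u\le f$, as required.

Part (c) follows from Tychonoff's theorem, since (3) and (4) are closed conditions. □

**Proposition 4** (absence of a duality gap). *Assumption (A4) implies (A3), with the infimum in (6) attained when it is finite.*

*Proof.* Choose $\delta$ so that every interval $[s,t]$ of length at most $\delta$ carries a frame of rank $n$. Take the trajectories of Proposition 3(a) with $\gamma=E_{s,t}(a,b)+\varepsilon$ and $\varepsilon\le1$. The numbers $\varphi(u)-w^i_u(x(u))$ lie between their values at $s$ and $t$, which are bounded. Since the $y_i(u)$ are affinely independent, $(x(u),\varphi(u))$ lies in a compact set independent of $F$ and $\varepsilon$. Proposition 3(c), followed by compactness as $\varepsilon\downarrow0$, gives an optimal trajectory.

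Convex combinations of the trajectories in the frame supply the open sets needed in Proposition 3(b). For the resulting cotrajectories, the numbers $\varphi_j(u)-w_u(x_j(u))$ lie between their end values. This confines $w_u$ to a compact set independent of $F$. Hence every affine minorant of $E_{s,t}$ comes from a cotrajectory on $[s,t]$, and (A1) gives the second equality in (6). □

Call a gauge $\Gamma$ *regularizing* if all trajectories and cotrajectories of $E^\Gamma$ on intervals are BV. For a frame of rank $n$, write $M=M_yM_x$, where $M_x$ has columns $x_j-x_0$ and $M_y$ has rows $y_i-y_0$. The next result shows that $n+1$ trajectories carry all the infinite variation in the family.

**Proposition 5** (regularizing gauges). *Assume (A4).*

(a) *On an interval with a frame of rank $n$, a gauge is regularizing if and only if it makes the trajectories of the frame BV, with $\det M_x$ bounded away from zero.*

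(b) *A regularizing gauge exists on $[0,T]$.*

(c) *If $\Gamma$ is regularizing, then $\Gamma P$ is regularizing if and only if $P$ and $P^{-1}$ are BV.*

*Proof.* Suppose the condition in (a) holds, so that $M_x^{-1}$ is BV. For any cotrajectory the functions $\varphi_j-w(x_j)$ are monotone, and solving for $(y,\psi)$ shows that $w$ is BV. In particular $M_y$ is BV. Its determinant is bounded away from zero because $M_x$ is bounded. The same argument with the roles exchanged shows that every trajectory is BV. Conversely, in a regularizing gauge $M_y$ is bounded, and this bounds $|\det M_x|$ below.

On such an interval, define $\Gamma$ by

$$\Gamma_t(e_j,0)=(x_j(t),\varphi_j(t)),\qquad j=0,\dots,n.\tag{15}$$

In this gauge the trajectories of the frame are constant and $M_x$ is the identity, so (a) applies. For (b), partition $[0,T]$ into finitely many such intervals. Multiply their gauges on the right by constant gauges so that they agree at the common endpoints.

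In (c), sufficiency is clear. For necessity, $P$ carries the trajectories of a frame in one gauge to those in the other. By (a), these are BV and determine $P$ and $P^{-1}$ through matrices with BV inverses. □

**Theorem 2** (nondegenerate families). *Assume (A4), and let $\Gamma$ be any regularizing gauge. Then $E^\Gamma$ has a representation (12) with $r=n$, valid for all $0\le s<t\le T$ with one set of data. If $t-s$ is sufficiently small, the infimum is attained whenever it is finite.*

*Proof.* Replace $E$ by $E^\Gamma$. Apply Proposition 2 to the set of all cotrajectories, and use (14) with $\hat w=w$. The last two paragraphs of the proof of Theorem 1 now apply without hats. They show that every trajectory has total cost at most $\varphi(t)-\varphi(s)$. With Proposition 4, they give (12) and attainment on short intervals.

On a long interval, (A2) lets us concatenate optimal trajectories on short pieces, obtaining trajectories with $\varphi(t)-\varphi(s)$ arbitrarily near $E_{s,t}(a,b)$. This gives "$\ge$" in (12). For "$\le$", cut a given arc into short pieces at times $u\in\Theta$. At each cut choose a point that nearly attains the infimum defining $\Psi_u$. Then apply (12) to the pieces and use (A2). □

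We turn to (A5), which makes no mention of trajectories.

**Proposition 6** (nondegeneracy from continuity). *Assume (A5), and let $\xi\in X(u)$, $\eta\in Y(u)$ and $\varepsilon>0$. On some neighborhood of $u$ there are a trajectory and a cotrajectory with*

$$|x-\xi|,\ |\varphi|,\ |y-\eta|,\ |\psi|\le\varepsilon.$$

*In particular, (A4) holds.*

*Proof.* Let $[s,t]$ be a shrinking neighborhood of $u$. The terms $o(1)$ below are uniform over $s'<t'$ in $[s,t]$.

For each $\xi\in X(u)$, epi-convergence gives points $a,b=\xi+o(1)$ with $E_{s',t'}(a,b)\le o(1)$. The conjugates epi-converge as well [16, 11.34], and $\eta\in Y(u)$ means $\Phi_u^*(-\eta,\eta)\le0$. So for each such $\eta$ there are $\eta',\eta''=\eta+o(1)$ with

$$E_{s',t'}(a,b)\ge\eta''\cdot b-\eta'\cdot a-o(1)\quad\text{for all }a,b.$$

Apply these facts to the vertices of simplices in $X(u)$ and $Y(u)$, and take convex combinations. We obtain fixed balls $B\subset X(u)$ and $B'\subset Y(u)$ with the following property. Either one of $a,b$ can be prescribed exactly in $B$, and either one of $\eta',\eta''$ can be prescribed exactly in $B'$. In each case the other differs from it by $o(1)$.

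Now take trajectories on finite sets as in Proposition 3(a), with endpoints $\xi+o(1)$, $\varphi(s)=0$ and $\varphi(t)\le o(1)$. At an intermediate time $v$, use the affine minorants on $[s,v]$ and on $[v,t]$, prescribing the slope $\zeta\in B'$ at time $v$ in both. They give

$$\varphi(v)=\zeta\cdot(x(v)-\xi)+o(1)\quad\text{uniformly for }\zeta\in B'.$$

Hence $x(v)=\xi+o(1)$ and $\varphi(v)=o(1)$, and also $\varphi(t)=o(1)$. Proposition 3(c) supplies the trajectory.

For the cotrajectory, start from an affine minorant on $[s,t]$ as above. The ball $B$ meets the requirement of Proposition 3(b). For $q\in B$ and intermediate $v$, (4) gives

$$w_t(q+o(1))-o(1)\le w_v(q)\le w_s(q+o(1))+o(1).$$

Thus $w_v(q)=\eta\cdot q+o(1)$ on $B$, and Proposition 3(c) applies again.

Affinely independent choices of $\xi$ and of $\eta$, with $\varepsilon$ small, give a frame of rank $n$. □

The trajectories just constructed may jump, and so may the gauge (15). Its jumps can be removed.

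**Proposition 7** (continuous gauge). *Assume (A5). All trajectories and cotrajectories on intervals have one-sided limits. They satisfy*

$$\Phi_u(x(\alpha),x(\beta))\le\varphi(\beta)-\varphi(\alpha),\qquad w_\beta(b)-w_\alpha(a)\le\Phi_u(a,b)\tag{16}$$

*whenever $\alpha$ precedes $\beta$ in the list $u-,\,u,\,u+$, or $\alpha=\beta=u\pm$, and these values are defined. In particular, $x(u\pm)\in X(u)$ and $y(u\pm)\in Y(u)$. Furthermore, there is a continuous regularizing gauge.*

*Proof.* Fix affinely independent points $\eta_0,\dots,\eta_n\in Y(u)$, and take the corresponding cotrajectories $w^i$ of Proposition 6. For a trajectory, the functions $g_i=\varphi-w^i(x)$ are monotone. One choice of small $\varepsilon$ therefore shows that $(x,\varphi)$ is bounded near $u$, say by $K$. For any $\varepsilon$, the function $\varphi-\eta_i\cdot x$ is then within $\varepsilon(K+1)$ of a monotone function near $u$. So it has one-sided limits at $u$, and hence $x$ and $\varphi$ do too. The argument for cotrajectories is symmetric. Passing to the epi-limit in (3) and (4) gives (16).

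Take an interval $I$ with a frame from Proposition 6, and any trajectory on $I$. At an interior time $u$, put $\eta=y_i(u-)\in Y(u)$ and

$$d^-=\varphi(u)-\varphi(u-)-\eta\cdot(x(u)-x(u-)),\qquad d^+=\varphi(u+)-\varphi(u)-\eta\cdot(x(u+)-x(u)).$$

Then

$$g_i(u+)-g_i(u-)=d^-+d^++(w^i_{u-}-w^i_{u+})(x(u+)).$$

All three terms on the right are nonnegative by (16). The $y_i$ are bounded and uniformly affinely independent. It follows that the one-sided jumps of $(x,\varphi)$ are bounded by a constant times the sum of the jumps of the monotone functions $g_i$. They are therefore summable.

Regard the gauge (15) as a path of $(n+2)\times(n+2)$ matrices. It is bounded, has a bounded inverse, and has summable one-sided jumps. The matrices

$$A_u^-=\Gamma_u^{-1}\Gamma_{u-},\qquad A_u^+=\Gamma_{u+}^{-1}\Gamma_u$$

thus differ summably from the identity, as do their inverses. Let $P_t$ be the time-ordered product, with later factors on the left, of the $A^-_u$ for $u\le t$ and the $A_u^+$ for $u<t$. By summability, the finite subproducts and their inverses converge uniformly and have uniformly bounded variation. So $P$ is a gauge, $P$ and $P^{-1}$ are BV, and

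$$P_u=A_u^-P_{u-},\qquad P_{u+}=A_u^+P_u.$$

Consequently $\Gamma P$ is continuous on $I$, and it is regularizing by Proposition 5(c). Join these local gauges as in the proof of Proposition 5(b). □

A continuous gauge preserves (A5) and (A6). In the next theorem, $\Phi_u$, $X(u)$ and $Y(u)$ are those of the transformed family.

**Theorem 3** (state constraints and impulses). *Assume (A5). There are a continuous gauge $\Gamma$, a clock $\mu$ and a Borel Lagrangian $L$, lsc and convex in $(x,v)$, such that for all $s<t$ and all $a,b$,*

$$E^\Gamma_{s,t}(a,b)=\inf_x\Big\{\Phi_s(a,x(s+))+\int_s^tL(u,x,\dot x)\,d\mu+\int_{(s,t)}\sigma_{Y(u)}(d^\perp x)+\Phi_t(x(t-),b)\Big\}.\tag{17}$$

*The infimum is over the BV arcs with $x(u\pm)\in X(u)$ for $s<u<t$. If $t-s$ is sufficiently small, it is attained whenever it is finite.*

*Proof.* Pass to the gauge of Proposition 7, and apply Proposition 2 to all cotrajectories.

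We first check that $Z(u)=Y(u)$ for $u\notin\Theta$. The inclusion $Z(u)\subset Y(u)$ holds because $y^k(u)=y^k(u+)\in Y(u)$. The reverse inclusion follows from Proposition 6 and our selection of members with slopes in rational balls.

Let $\Psi_u(\xi,\xi')$ be $\sigma_{Y(u)}(\xi'-\xi)$ if $\xi,\xi'\in X(u)$, and $\infty$ otherwise. For $\x,\xi'\in X(u)$, (16) gives

$$w_{u+}(\xi')-w_{u-}(\xi)=y(u+)\cdot(\xi'-\xi)+(w_{u+}-w_{u-})(\xi)\le\sigma_{Y(u)}(\xi'-\xi).$$

So (9) holds, and for the arcs admitted in (17) the two integrals add up to $C_{s,t}(x)$. Proposition 2(a), (16) and (6) now give "$\le$" in (17) on short intervals. On a long interval, cut the arc at points of continuity and use (A2). The end terms created by a cut have the form $\Phi_u(x(u),x(u))\le0$.

Conversely, by (16) every trajectory is an admitted arc, with

$$\sigma_{Y(u)}(x(u+)-x(u-))\le\Phi_u(x(u-),x(u+))\le\varphi(u+)-\varphi(u-).$$

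Proposition 2(b) and (16) bound its total cost by $\varphi(t)-\varphi(s)$. We conclude as in Theorem 2. □

Given a clock $\mu$, call $H(u,x,y)$ an *admissible Hamiltonian* if it is finite, measurable in $u$, concave in $x$ and convex in $y$, and if the supremum of $|H(u,\cdot,\cdot)|$ over each bounded set is $\mu$-summable. It defines $L(u,x,v)=\sup_y\{y\cdot v-H(u,x,y)\}$ and

$$E^{\mu,H}_{s,t}(a,b)=\inf\Big\{\int_s^tL(u,x,\dot x)\,d\mu\ \Big|\ x(s)=a,\ x(t)=b\Big\},\tag{18}$$

where $x$ is absolutely continuous with respect to $\mu$. After the change of time, this is exactly (1).

**Theorem 4** (absolutely continuous arcs). *Assume (A6). There are a continuous gauge $\Gamma$, a clock $\mu$ and an admissible Hamiltonian $H$ such that $E^\Gamma_{s,t}=E^{\mu,H}_{s,t}$ for all $s<t$.*

*Proof.* Here $X(u)=Y(u)=\mathbb R^n$, so (A5) holds. Finite cost in (17) forces $d^\perp x=0$, $x(s+)=a$ and $x(t-)=b$. It remains to show that

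$$H(u,x,y)=\sup_v\{y\cdot v-L(u,x,v)\}$$

is admissible. It is concave–convex, and it is measurable in $u$ because (10) defines a normal integrand [16, Ch. 14].

Fix $\rho>0$ and a time $u_0$. By Proposition 6 and the selection by rational balls, there are $n+1$ selected cotrajectories whose slopes have the ball $|y|\le\rho$ in their convex hull at all times near $u_0$. For these $k$ and for $|y|\le\rho$, (10) gives

$$H(u,x,y)\le\max_k\{\dot\psi^k(u)-\dot y^k(u)\cdot x\}.$$

Likewise, there are $n+1$ trajectories whose positions have the ball $|x|\le\rho$ in their convex hull near $u_0$. They satisfy $L(u,x_j,\dot x_j)\le\dot\varphi_j$ a.e. by Proposition 2(b). By convexity,

$$H(u,x,y)\ge\min_j\{y\cdot\dot x_j(u)-\dot\varphi_j(u)\}\quad\text{for }|x|\le\rho.$$

Compactness of $[0,T]$ gives a summable bound for each integer $\rho$, outside one $\mu$-null set. Put $H=0$ on that set. Biconjugation recovers $L$ for $\mu$-a.e. $u$. □

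For the remaining results we use the Hamiltonian system of an admissible $H$,

$$\dot x\in\partial_yH(u,x,y),\qquad\dot y\in\partial_x[-H](u,x,y).\tag{19}$$

The Lipschitz constant of a concave–convex function on a ball is controlled by its supremum norm on a larger ball. The right side of (19) is therefore summably bounded on bounded sets, and the local existence theorem of [11] applies in the following form. For each bounded set of starting points there is a summable function $m$ such that, if

$$\varepsilon(s,t):=\int_s^tm\,d\mu\le1,$$

a solution exists on $[s,t]$ from each of those points. The same $m$ bounds $|\dot x|$ and $|\dot y|$, as well as $|H|$ and its Lipschitz constant on a ball containing the solutions.

Along a solution, define

$$\dot\varphi=y\cdot\dot x-H(u,x,y),\qquad\dot\psi=\dot y\cdot x+H(u,x,y).\tag{20}$$

Then $L(u,x,\dot x)=\dot\varphi$, and $L(u,x',v')\ge y\cdot v'+\dot y\cdot x'-\dot\psi$ for all $x',v'$. So the solution provides a trajectory and a cotrajectory of $E^{\mu,H}$, and their pairing is constant. Concavity in $x$ also gives, for every $\rho>0$, a summable $k_\rho\ge 0$ with

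$$L(u,x,v)\ge\rho|v|-k_\rho(u)(1+|x|).\tag{21}$$

**Theorem 5** (uniqueness and converse).

(a) *Any two continuous gauges for which Theorem 4 holds differ by a continuous BV gauge.*

(b) *If $E^{\mu,H}=E^{\mu',H'}$ with $H,H'$ admissible, then $H(\cdot,\xi,\eta)\,d\mu=H'(\cdot,\xi,\eta)\,d\mu'$ for all $\xi,\eta$.*

(c) *For any clock and admissible Hamiltonian, $E^{\mu,H}$ satisfies (A1), (A2) and (A6) on every sufficiently short interval. So do its transforms by continuous gauges.*

*Proof.* Solutions of (19) with affinely independent starting values give BV frames of rank $n$ on short intervals. By Proposition 5(a), any gauge as in Theorem 4 is regularizing. Proposition 5(c) then gives (a).

For (b), let $(x,y)$ and $(x',y')$ solve the two Hamiltonian systems from $(\xi,\eta)$ at time $s$. Pair the trajectory from the first with the cotrajectory from the second. Proposition 1 and (20) give

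$$0\le\int_s^t\big[(y-y')\cdot dx+(x'-x)\cdot dy'+H'(u,x',y')\,d\mu'-H(u,x,y)\,d\mu\big].$$

Let $\varepsilon$ be the sum of the two quantities $\varepsilon(s,t)$. All displacements are $O(\varepsilon)$, so

$$\int_s^tH'(u,\xi,\eta)\,d\mu'-\int_s^tH(u,\xi,\eta)\,d\mu\ge-O(\varepsilon^2).$$

Summing over partitions with mesh tending to zero removes the error. Symmetry gives equality on every interval.

Part (c) is the usual direct method, cf. [12]. Convexity and (A2) are immediate. If $\int_s^tk_1\,d\mu\le\frac12$, then by (21) an arc from $a$ with cost $\gamma$ has variation at most $2\gamma+1+|a|$. In particular, $E^{\mu,H}_{s,t}>-\infty$. Solutions of (19) show that it is proper.

With $\rho$ large, (21) shows that arcs with bounded costs and endpoints have uniformly integrable derivatives. The integral functional is convex and, by Fatou's lemma, strongly lsc, hence weakly lsc. Weak compactness then makes $E^{\mu,H}_{s,t}$ lsc.

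As $s,t\to u$, (21) bounds the cost of such arcs below by $\rho|b-a|-o(1)$ for every $\rho$. On the other hand, a solution of (19) from $(a,0)$ has displacement and cost $o(1)$. These two facts give (A6). □

Finally, we return to the dependence on the horizon studied in [15]. Write

$$e_\lambda f(\zeta)=\inf_\xi\Big\{f(\xi)+\frac1{2\lambda}|\xi-\zeta|^2\Big\}.$$

**Corollary** (Hamilton–Jacobi equation for Moreau envelopes). *Assume (A6), and take $\Gamma,\mu,H$ from Theorem 4. Let $g$ be convex, proper and lsc, and put $V_0=g$ and $V_\tau(\xi)=\inf_a\{g(a)+E^\Gamma_{0,\tau}(a,\xi)\}$. For each $\lambda>0$ and $\zeta\in\mathbb R^n$ there is $\tau_0>0$ such that, on $[0,\tau_0]$, the gradient $\eta(\tau)=\nabla e_\lambda V_\tau(\zeta)$ exists and is continuous in $\tau$, and*

$$e_\lambda V_\tau(\zeta)=e_\lambda g(\zeta)-\int_0^\tau H\big(u,\zeta-\lambda\eta(u),\eta(u)\big)\,d\mu(u).\tag{22}$$

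*Proof.* Choose $\kappa\ge 0$ with $g\ge-\kappa(1+|\cdot|)$. For small $\tau$, (21) with $\rho=\kappa+2$ gives

$$E^\Gamma_{0,\tau}(a,\xi)\ge(\kappa+1)|\xi-a|-1-|\xi|.$$

Hence $V_\tau$ is convex, lsc and nowhere $-\infty$ [16, 1.17].

Suppose that $\eta\in\partial V_s(\xi)$ and $\xi+\lambda\eta=\zeta$. Such a pair exists whenever $V_s$ is proper, in particular for $s=0$. Solve (19) on $[s,t]$ from $(\xi,\eta)$. By (A2) and the constancy of the pairing,

$$V_t(b)\ge V_s(\xi)+\varphi(t)-\varphi(s)+y(t)\cdot(b-x(t))\quad\text{for all }b,$$

with equality at $b=x(t)$. Thus $V_t$ is proper and $y(t)\in\partial V_t(x(t))$. At the point $\zeta'=x(t)+\lambda y(t)$, the envelope $e_\lambda V_t$ has gradient $y(t)$ and value $V_t(x(t))+\frac\lambda2|y(t)|^2$.

Its gradient is $1/\lambda$-Lipschitz, and $|\zeta'-\zeta|=O(\varepsilon(s,t))$. Therefore $|\eta(t)-\eta(s)|=O(\varepsilon(s,t))$. The case $s=0$ shows that $\eta$ is bounded on some $[0,\tau_0]$, so one function $m$ serves for all $s$ there.

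Expand the envelope from $\zeta'$ to $\zeta$ and use (20). The first-order terms in $x(t)-\xi$ and $y(t)-\eta$ cancel, leaving

$$e_\lambda V_t(\zeta)=e_\lambda V_s(\zeta)-\int_s^tH\big(u,\zeta-\lambda\eta(u),\eta(u)\big)\,d\mu+O(\varepsilon(s,t)^2).$$

Summation over partitions with mesh tending to zero gives (22). □
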